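\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\G{\mathcal{G}}
\newcommand\W{\mathcal{W}}
\newcommand\A{\mathcal{A}}
\newcommand\1{\mathbf{1}}
\newcommand\od{\overline{\delta}}
\newcommand\ud{\underline{\delta}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Bot}{bot}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}

\title{Monotonicity and unbiasedness of two-sample tests\\ based on the overlap coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the OVL-$q$ two-sample test loses power when the two distributions are brought closer by clipping the difference of their distribution functions. For equal sample sizes, we prove that it always does if and only if $q\le 2$. In particular, the OVL-2, which is the two-sample Kuiper test, is strictly unbiased at every level against every continuous alternative. These results are exact in finite samples.
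\end{abstract}

\section{Introduction}

The OVL-$q$ ($q=1,2,\ldots$) of Komaba, Johno and Nakamoto \cite{KJN22} rejects the equality of two distributions when an estimate of their overlap coefficient, built from $q$ cut points, is small. The OVL-1 is the Smirnov test, and the OVL-2 is the two-sample form of the Kuiper test \cite{Kuiper}. Their powers were compared by simulation in \cite{KJN22}, and those of their one-sample versions in \cite{KJN24}.

One expects such a test to reject less often as the distributions approach each other, and least often when they coincide. The latter property is unbiasedness, which Lehmann \cite{Lehmann} obtained for specially constructed two-sample tests. In the Gaussian limit it follows from Anderson's inequality \cite{Anderson}, but in finite samples it is not automatic. Gordon and Klebanov \cite{GK} showed that the Smirnov test can be biased, and that for equal sample sizes there is a level at which it is unbiased. Bubeliny \cite{Bubeliny} examined its three smallest levels for unequal sizes. We have found no corresponding result for the Kuiper test, and no study of how these properties depend on $q$.

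Our aim is to settle the question of monotonicity for every $q$, when the sample sizes are equal and the distributions are brought closer by clipping the difference of their distribution functions. The power strictly decreases under this operation if $q\le2$, and it can increase for every $q\ge3$. Hence the two tests implemented in \cite{KJN22} are exactly the monotone members of the family. The main case is $q=2$. It requires comparing events on which a lattice path has an \emph{exactly} prescribed range, and such events are not monotone in the observations.

Section~\ref{sec:frame} states the results, and Section~\ref{sec:tools} develops two tools. Examples appear in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}. Sections~\ref{sec:pos} and~\ref{sec:neg} prove Theorems~\ref{thm:pos} and~\ref{thm:neg}.

\begin{notation}
A \emph{word} is a finite sequence of the letters $0$ and $1$, and juxtaposition denotes concatenation. The numbers of zeros and ones in a word $\gamma$ are $N_0(\gamma)$ and $N_1(\gamma)$, and $\Gamma_{m,n}$ is the set of words with $m$ zeros and $n$ ones. A \emph{run} is a maximal block of equal letters. We write $\1[\,\cdot\,]$ for an indicator and $\#A$ for the size of a set $A$.
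\end{notation}

\section{Analytical framework}\label{sec:frame}

\subsection{The OVL-$q$ and its power}

\begin{definition}
Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent samples from continuous distribution functions $F_0$ and $F_1$. List the pooled sample in increasing order, writing $0$ for each $X_i$ and $1$ for each $Y_j$. Almost surely this gives a word $\widehat\gamma\in\Gamma_{m,n}$. For $\gamma\in\Gamma_{m,n}$, put
\[
\widehat\rho_q(\gamma)=\min\sum_{i=0}^q\min\Bigl\{\frac{N_0(\beta_i)}m,\frac{N_1(\beta_i)}n\Bigr\},
\]
where the outer minimum is over all factorizations $\gamma=\beta_0\cdots\beta_q$ into possibly empty words. The OVL-$q$ statistic is $\rho_{q,m,n}=\widehat\rho_q(\widehat\gamma)$ (see \cite[Section 3.1]{KJN22}).
\end{definition}

Except in Section~\ref{sec:unequal}, we assume that $m=n\ge2$.

\begin{remark}\label{rem:path}
The \emph{path} of $\gamma$ is the sequence $\delta_\gamma(i)$, $i\ge0$, of the number of zeros minus the number of ones among the first $i$ letters. Let $\od_\gamma$ and $\ud_\gamma$ be its maximum and minimum. By \cite[Proposition 2.7 and Theorem 7.5]{KJN22},
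\[
\widehat\rho_1(\gamma)=1-\frac{\max\{\od_\gamma,-\ud_\gamma\}}n,\qquad
\widehat\rho_2(\gamma)=1-\frac{\od_\gamma-\ud_\gamma}n .
\]
For any $q$, the definition shows that $n\widehat\rho_q(\gamma)$ is the least number of letters whose deletion leaves at most $q+1$ runs.
\end{remark}

\begin{definition}
For $k=1,\ldots,n-1$, the \emph{power} of the OVL-$q$ is
\[
\pi_{q,n,k}(F_0,F_1)=P\bigl(\rho_{q,n,n}<1-k/n\bigr).
\]
Its value for $F_0=F_1$ does not depend on the distribution and is called the \emph{size}. For $q\le2$, these $k$ give all the rejection regions of size strictly between $0$ and $1$.
\end{definition}

\subsection{Clipping}

\begin{definition}
For $a\le0\le b$, put $H=(F_0+F_1)/2$ and
\[
\Delta=\max\{a,\min\{b,F_0-F_1\}\},\qquad F_0^*=H+\Delta/2,\qquad F_1^*=H-\Delta/2 .
\]
We call $(F_0^*,F_1^*)$ a \emph{clipping} of $(F_0,F_1)$.
\end{definition}

\begin{remark}
Since $|\Delta(y)-\Delta(x)|\le2|H(y)-H(x)|$, both $F_0^*$ and $F_1^*$ are continuous distribution functions. If densities exist, clipping replaces both of them by their average wherever $F_0-F_1\notin[a,b]$. It therefore keeps the pooled distribution and enlarges the overlap. The choice $a=b=0$ gives the null hypothesis.
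\end{remark}

\subsection{Main results}

\begin{theorem}\label{thm:pos}
Let $q\in\{1,2\}$ and $1\le k\le n-1$. If $(F_0^*,F_1^*)$ is a clipping of $(F_0,F_1)$ and differs from it, then
\[
\pi_{q,n,k}(F_0^*,F_1^*)<\pi_{q,n,k}(F_0,F_1).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $1\le k\le n-1$.
\begin{itemize}
\item[(a)] If $F_0\ne F_1$, then $\pi_{2,n,k}(F_0,F_1)$ is strictly greater than the size.
\item[(b)] For $0\le d\le1$, the power $\pi_{2,n,k}$ attains a minimum over the pairs with $\sup(F_0-F_1)-\inf(F_0-F_1)=d$. This minimum is strictly increasing in $d$.
\end{itemize}
\end{corollary}

Both statements are proved in Section~\ref{sec:pos}. A randomized OVL-2 is a mixture of two consecutive rejection regions, so (a) extends to every level in $(0,1)$.

\begin{theorem}\label{thm:neg}
Let $q\ge3$. Put $n=(q+3)/2$ and $k=n-1$ if $q$ is odd, and $n=q+2$ and $k=n-2$ if $q$ is even. Then there exist a pair $(F_0,F_1)$ and a clipping $(F_0^*,F_1^*)$ of it such that
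\[
\pi_{q,n,k}(F_0^*,F_1^*)>\pi_{q,n,k}(F_0,F_1).
\]
\end{theorem}

The proof is deferred to Section~\ref{sec:neg}.

\section{Tools for comparing powers}\label{sec:tools}

\subsection{Basic principles}

Let $\G$ be the set of $1$-Lipschitz functions $g$ on $[0,1]$ with $g(0)=g(1)=0$, and put
\[
u_g(t)=t+g(t),\qquad w_g(t)=t-g(t).
\]
These are continuous distribution functions on $[0,1]$. We call $\{(u_g(t),w_g(t)):0\le t\le1\}$ the \emph{curve} of $g$.

Each pair $(F_0,F_1)$ determines a unique $g\in\G$ with $F_0-F_1=2g\circ H$, and every $g\in\G$ arises in this way. Clipping replaces $g$ by $\max\{a/2,\min\{b/2,g\}\}$.

\begin{definition}
A \emph{configuration} is a finite set of points in $(0,1)$, each carrying a letter. The \emph{time} of a $0$-point $u$ is $\min\{t:u_g(t)\ge u\}$, and that of a $1$-point $w$ is $\min\{t:w_g(t)\ge w\}$. If the times are distinct, listing the letters by time gives the \emph{$g$-word} of the configuration. A \emph{uniform configuration of order $l$} consists of $l$ points of each letter, all independent and uniform on $(0,1)$.
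\end{definition}

The variables $H(X_i)$ and $H(Y_j)$ have distribution functions $u_g$ and $w_g$, and so do the times of uniform $0$-points and $1$-points. Hence $\widehat\gamma$ has the law of the $g$-word of a uniform configuration of order $n$. We write $E_g\varphi$ for the expectation of a function $\varphi$ on $\Gamma_{n,n}$ under this law.

For a $0$-point $u$ and a $1$-point $w$, put $t=(u+w)/2$ and $\theta=(u-w)/2$. Comparing both times with $t$, we find that
\begin{equation}\label{eq:order}
u\text{ precedes }w\text{ if }\theta<g(t),\qquad w\text{ precedes }u\text{ if }\theta>g(t).
\end{equation}
If $u$ and $w$ are independent and uniform, then $(t,\theta)$ has density $2$ on the set $|\theta|<\min\{t,1-t\}$.

\begin{remark}\label{rem:sym}
The times of uniform points have densities $1\pm g'$. This gives three symmetries, valid in law for uniform configurations of any order.
\begin{itemize}
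\item[(a)] Exchanging the letters turns the $g$-word into the $(-g)$-word.
\item[(b)] Reversing the $g$-word and exchanging its letters gives the $g(1-\cdot)$-word. This operation reverses the path.
\item[(c)] Let $\alpha$ and $\beta$ be the parts of the $g$-word before and after time $t$. Then $\beta\alpha$ is the $g^t$-word, where $g^t(x)=g((t+x)\bmod1)-g(t)$.
\end{itemize}
\end{remark}

\begin{definition}
Let $\alpha$ and $\beta$ be the parts before and after time $t$ of the $g$-word of a uniform configuration of order $n-1$. Define
\[
D_t\varphi(g)=E\bigl[\varphi(\alpha\,01\,\beta)-\varphi(\alpha\,10\,\beta)\bigr].
\]
\end{definition}

The next identity is an analogue of Russo's formula \cite{Russo}.

\begin{lemma}\label{lem:pivot}
Let $g\in\G$, and put $g_\theta=\max\{g,\theta\}$ for $\theta\le0$. Then for $a\le0$,
\[
E_{g_a}\varphi-E_g\varphi=2n^2\iint_{g(t)<\theta<a}D_t\varphi(g_\theta)\,dt\,d\theta .
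\]
\end{lemma}

\begin{proof}
Take one uniform configuration of order $n$, and let $(t_{ij},\theta_{ij})$ be the coordinates in \eqref{eq:order} of its $i$th $0$-point and $j$th $1$-point. Almost surely the $\theta_{ij}$ are distinct and differ from $g(t_{ij})$ and from $a$.

Let $\theta$ increase to $a$, starting from a value so small that $g_\theta=g$. Points with the same letter keep their order. By \eqref{eq:order}, the pair $(i,j)$ changes its order exactly when $g(t_{ij})<\theta_{ij}<a$, and it then changes once, from $10$ to $01$, at $\theta=\theta_{ij}$. No other pair changes at that moment. Moreover, $g_{\theta_{ij}}$ equals $\theta_{ij}$ near $t_{ij}$, so both points then have time $t_{ij}$. Thus $\varphi$ jumps by $\varphi(\alpha\,01\,\beta)-\varphi(\alpha\,10\,\beta)$, where $\alpha$ and $\beta$ are the parts of the $g_{\theta_{ij}}$-word of the other points before and after $t_{ij}$. The other points are independent of $(t_{ij},\theta_{ij})$. Summing over the $n^2$ pairs and taking expectations gives the formula.
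\end{proof}

\begin{definition}
The \emph{height function} of a configuration with \emph{base} $e\in\mathbb Z$ is
\[
h(u,w)=e+\#\{0\text{-points}\le u\}-\#\{1\text{-points}\le w\}.
\]
\end{definition}

If $\gamma$ is the $g$-word, then the values of $h$ along the curve of $g$ are those of $e+\delta_\gamma$. Since $h$ is nondecreasing in $u$ and nonincreasing in $w$,
\begin{equation}\label{eq:diag}
h(u,w)\ge\max\{h(u,u),h(w,w)\}\qquad(w\le u).
\end{equation}

\subsection{A lowering map for walks under a ceiling}

\begin{definition}
Let $c=(c_0,\ldots,c_N)$ be integers of alternating parity. We denote by $\W(c)$ the set of integer sequences $\sigma=(\sigma_0,\ldots,\sigma_N)$ with steps $\pm1$ such that every $c_i-\sigma_i$ is even and nonnegative. We write $\sigma+2$ for $(\sigma_0+2,\ldots,\sigma_N+2)$.
\end{definition}

The following construction adapts Pitman's transformation \cite{Pitman} and the bracketing of Greene and Kleitman \cite{GrK} to an arbitrary ceiling $c$.

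\begin{lemma}\label{lem:lower}
There is an injection $L:\W(c)\to\W(c)$ with the following properties.
\begin{itemize}
\item[(a)] For each $\sigma$ there is $j\in\{0,\ldots,N\}$ such that $L\sigma$ is obtained by subtracting $2$ from $\sigma_0,\ldots,\sigma_j$.
\item[(b)] If $1\le d\le\sigma_0$ and $(L^d\sigma)_i\ne\sigma_i$, then $(L^d\sigma)_i\ge-c_i$.
\item[(c)] If $d\ge1$, $\tau\in L^d\W(c)$, and $\tau+2\in\W(c)$, then $\tau+2\in L^{d-1}\W(c)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\sigma\in\W(c)$, define $T=T(\sigma)$ by $T_N=c_N$ and, for $i=N-1,\ldots,0$,
\begin{equation}\label{eq:T}
M_i=\min\{c_i,\ T_{i+1}+\sigma_{i+1}-\sigma_i\},\qquad T_i=\max\{\sigma_i,M_i\}.
\end{equation}
Then $\sigma_i\le T_i\le c_i$, and these three numbers have the same parity. Call $i<N$ a \emph{record} if $T_{i+1}=\sigma_{i+1}$ and $\sigma_i=\sigma_{i+1}+1$. At a record, $M_i=\sigma_i-2$ and $T_i=\sigma_i$. At any other $i<N$, we have $M_i\ge\sigma_i$ and so $T_i=M_i$. Consequently
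\begin{equation}\label{eq:rec}
T_i+\sigma_i\le T_{i+1}+\sigma_{i+1}+2\cdot\1[i\text{ is a record}].
\end{equation}
Let $j$ be the smallest record, or $j=N$ if there is none, and define $L\sigma$ as in (a). Clearly $L\sigma\in\W(c)$.

We first check that $T(L\sigma)=T(\sigma)$. Nothing changes at the index $N$ or at indices above $j$. If $j<N$, the new value of $M_j$ is $\min\{c_j,\sigma_{j+1}+1\}=\sigma_j$, so $T_j$ is unchanged. For $i<j$, downward induction shows that $M_i$ is unchanged, and then so is $T_i$ because $M_i\ge\sigma_i$. It follows that the records of $L\sigma$ are those of $\sigma$ other than $j$. It also follows that $j$ is the largest index such that $T(L\sigma)>L\sigma$ on $\{0,\ldots,j\}$. Hence $L$ is injective.

Next we identify the image. Put $\varepsilon(\tau)=(T_0(\tau)-\tau_0)/2\ge0$, so that $\varepsilon(L\sigma)=\varepsilon(\sigma)+1$. Suppose $\varepsilon(\tau)\ge1$, write $T=T(\tau)$, and let $j$ be the largest index such that $T>\tau$ on $\{0,\ldots,j\}$. None of these indices is a record of $\tau$. If $j<N$, then $T_{j+1}=\tau_{j+1}$, so $\tau_j=\tau_{j+1}-1$ and $T_j=\tau_j+2$. Adding $2$ to $\tau_0,\ldots,\tau_j$ therefore gives some $\sigma\in\W(c)$ with $\sigma\le T$. If $j<N$, then $j$ is a record of $\sigma$, and in either case $T_j(\sigma)=T_j$. For $i<j$, downward induction gives $M_i(\sigma)=M_i(\tau)=T_i\ge\sigma_i$, so $i$ is not a record of $\sigma$. Thus $L\sigma=\tau$. We conclude that
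\[
L^d\W(c)=\{\tau\in\W(c):\varepsilon(\tau)\ge d\}.
\]
If $\tau$ and $\tau+2$ lie in $\W(c)$, then \eqref{eq:T} gives $T(\tau+2)\ge T(\tau)$. Hence $\varepsilon(\tau+2)\ge\varepsilon(\tau)-1$, which proves (c).

For (b), let $r$ be the number of records of $\sigma$ smaller than $i$. The first $r$ applications of $L$ leave $\sigma_i$ unchanged, and each later one lowers it by $2$. By \eqref{eq:rec}, $T_0+\sigma_0\le T_i+\sigma_i+2r$. If $\sigma_i$ has been changed, we thus obtain
\[
(L^d\sigma)_i=\sigma_i+2r-2d\ge(T_0+\sigma_0-2d)-T_i\ge-c_i .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Two observations in each sample}

For $n=2$, the power of the OVL-2 has the closed form
\[
\pi_{2,2,1}(F_0,F_1)=\frac23+16\biggl(\int_0^1g^2\,dt-\Bigl(\int_0^1g\,dt\Bigr)^2\biggr).
\]
Indeed, \eqref{eq:order} and formula \eqref{eq:D2} below give $D_t\varphi(g)=4(g(t)-\int g)$ for the indicator $\varphi$ of rejection. By Lemma~\ref{lem:pivot}, both sides change by the same amount under clipping from below. Both are even in $g$, and they agree at $g=0$. This is a circular counterpart of an identity of Lehmann \cite{Lehmann}. Here Theorem~\ref{thm:pos} says only that clipping reduces a variance.

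\subsection{Unequal sample sizes}\label{sec:unequal}

The assumption $m=n$ cannot simply be dropped from Corollary~\ref{cor}. Let $m=2$, and let $J$ be the number of the $Y_j$ lying between $X_1$ and $X_2$. Since $1-\rho_{2,m,n}$ is the range of the difference of the empirical distribution functions \cite[Lemma 5.23]{KJN24}, we have $\rho_{2,2,n}=\min\{J,n-J\}/n$.

Let $F_1$ be uniform on $[0,1]$. As $n\to\infty$, the statistic tends almost surely to $\min\{|X_1-X_2|,1-|X_1-X_2|\}$. The region $\rho_{2,2,n}\le0.024$ therefore has limiting size $0.048$. If $F_0$ is uniform on $\bigcup_{i=0}^{39}[i/40,\,i/40+10^{-4}]$, its limiting power is only $0.025$.

\section{Conclusion}\label{sec:concl}

For equal sample sizes, the power of the OVL-$q$ is monotone under clipping, for all $n$ and all levels, exactly when $q\le2$. As a consequence, the OVL-2 rejects every continuous alternative more often than it rejects the null hypothesis, and its guaranteed power grows strictly with the Kuiper distance.

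Two questions remain open here. Theorem~\ref{thm:neg} does not show that the OVL-$q$ is biased for $q\ge3$, and we do not know whether it is. We also do not know for which pairs $m\ne n$ the OVL-2 is unbiased at every level.

\section{Proof for Theorem~\ref{thm:pos}}\label{sec:pos}

The core of the case $q=2$ is the following inequality for stochastically ordered distributions.

\begin{proposition}\label{prop:range}
Let $g\in\G$ be nonnegative, let $1\le k\le l$, and let $\gamma$ be the $g$-word of a uniform configuration of order $l$. Then
\begin{equation}\label{eq:range}
P(\ud_\gamma=-k,\ \od_\gamma=0)\le P(\ud_\gamma=0,\ \od_\gamma=k).
\end{equation}
The inequality is strict if $g\ne0$ and the numbers $x_1=\inf\{t:g(t)>0\}$ and $x_2=1-\sup\{t:g(t)>0\}$ are different.
\end{proposition}

\begin{proof}
(I) \emph{Encoding by walks.} Put $N=2l$. Number the points by their distances $z_1<\cdots<z_N<1/2$ from $\{0,1\}$. Put $s_i=1$ if the $i$th point has letter $0$, and $s_i=-1$ otherwise. Put $\epsilon_i=1$ if it lies at $z_i$, and $\epsilon_i=-1$ if it lies at $1-z_i$. We condition on all the $z_i$ and $s_i$, so that $\epsilon$ is uniform on $\{\pm1\}^N$.

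A \emph{state} is a choice of $\epsilon$ together with a base $e$. For a state with height function $h$, put
\[
A_i=e+\sum_{j\le i,\ \epsilon_j=1}s_j,\qquad B_i=e-\sum_{j\le i,\ \epsilon_j=-1}s_j\qquad(0\le i\le N).
\]
Let $\iota(x)=\#\{i:z_i\le x<1-z_i\}$. Since $s_1+\cdots+s_N=0$, we have $h(x,x)=A_{\iota(x)}$ for $x<1/2$ and $h(x,x)=B_{\iota(x)}$ for $x\ge1/2$. Define
\[
\sigma_i=A_i+B_i-k=2e-k+\sum_{j\le i}\epsilon_js_j,\qquad c_i=k-|s_1+\cdots+s_i|.
\]
The sequence $c$ does not depend on the state. The states correspond bijectively to the walks $\sigma$ with steps $\pm1$ and $\sigma_0\equiv k\pmod2$, and we identify the two. From $A_i-B_i=s_1+\cdots+s_i$ we get
\begin{equation}\label{eq:AB}
\max\{A_i,B_i\}=k-\frac{c_i-\sigma_i}2,\qquad\min\{A_i,B_i\}=\frac{\sigma_i+c_i}2 .
\end{equation}
Thus $\W(c)$ is the set of states with $h(x,x)\le k$ for all $x$.

Let $\Top(\sigma)=e+\od_\gamma$ and $\Bot(\sigma)=e+\ud_\gamma$ be the extreme values of $h$ on the curve of $g$. As $g\ge0$, this curve lies in $\{w\le u\}$, and its first coordinate takes every value in $[0,1]$. Hence \eqref{eq:diag} gives
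\begin{equation}\label{eq:inW}
\Top(\sigma)\le k\quad\Longrightarrow\quad\sigma\in\W(c).
\end{equation}

(II) \emph{The effect of $L$.} Suppose that $L$ subtracts $2$ from $\sigma_0,\ldots,\sigma_j$. Then $e$ decreases by $1$. If $j<N$, then in addition $\epsilon_{j+1}s_{j+1}$ changes from $-1$ to $1$. This moves either a $0$-point from $1-z_{j+1}$ to $z_{j+1}$, or a $1$-point in the opposite direction. Accordingly, $h(u,w)$ decreases either by $\1[\iota(u)\le j]$ or by $\1[\iota(w)\le j]$; for $j=N$ both expressions equal $1$. In particular,
\begin{equation}\label{eq:mono}
\Top(L\sigma)\le\Top(\sigma),\qquad\Bot(L\sigma)\le\Bot(\sigma).
\end{equation}
We claim that for $\sigma\in\W(c)$,
\begin{equation}\label{eq:floor}
\sigma_0=k\ \text{ and }\ \Bot(\sigma)\ge0\quad\Longrightarrow\quad\Bot(L^k\sigma)\ge0 .
\end{equation}
It suffices to consider a point $(u,w)$ of the curve at which $L^k$ changes $h$. Let $x$ be the one of $u,w$ with the smaller value of $\iota$. Then $L^k$ changes $\sigma_{\iota(x)}$. By Lemma~\ref{lem:lower}(b) and \eqref{eq:AB}, the new value of $h(x,x)$ is nonnegative. By \eqref{eq:diag}, so is the new value of $h(u,w)$.

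(III) \emph{Prescribing the range exactly.} The two events in \eqref{eq:range}, with bases $k$ and $0$ respectively, correspond by \eqref{eq:inW} to the sets
\[
\mathcal P^{\pm}=\{\sigma\in\W(c):\sigma_0=\pm k,\ \Bot(\sigma)=0,\ \Top(\sigma)=k\}.
\]
The map $L^k$ need not send $\mathcal P^+$ into $\mathcal P^-$, because the image may fail to reach the height $k$. We therefore use the finite sets
\begin{gather*}
\A=\{\sigma\in\W(c):\sigma_0=k,\ \Bot(\sigma)\ge0,\ \Top(L^k\sigma)\le k\},\\
\A_1=\{\sigma\in\A:\Top(L^k\sigma)<k\},\qquad\A_2=\{\sigma\in\A:\Bot(\sigma)>0\}.
\end{gather*}
Let $\sigma\in\A_1$ and $\tau=L^k\sigma$. The state $\tau+2$ is $\tau$ with its base raised by $1$. By \eqref{eq:floor}, its heights on the curve lie in $[1,k]$, so $\tau+2\in\W(c)$ by \eqref{eq:inW}. Lemma~\ref{lem:lower}(c) gives a unique $\sigma'\in\W(c)$ with $L^{k-1}\sigma'=\tau+2$. We have $\sigma'_0=k$, and \eqref{eq:mono} gives
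\[
\Bot(\sigma')\ge\Bot(\tau+2)\ge1,\qquad\Top(L^k\sigma')\le\Top(\tau+2)\le k .
\]
Thus $\sigma\mapsto\sigma'$ is an injection from $\A_1$ into $\A_2$.

By \eqref{eq:mono}, $\mathcal P^+\subset\A\setminus\A_2$. By \eqref{eq:floor}, $L^k$ maps $\A\setminus\A_1$ injectively into $\mathcal P^-$. Each such image $\tau=L^k\sigma$ also satisfies $\tau_1\ge\min\{\sigma_1,-c_1\}=1-k$ by Lemma~\ref{lem:lower}(b), which means that $\epsilon_1s_1=1$ in $\tau$. Altogether,
\begin{equation}\label{eq:count}
\#\mathcal P^+\le\#(\A\setminus\A_2)\le\#(\A\setminus\A_1)\le\#\{\tau\in\mathcal P^-:\epsilon_1s_1=1\}.
\end{equation}
Averaging over the $z_i$ and $s_i$ proves \eqref{eq:range}.

(IV) \emph{Strictness.} By Remark~\ref{rem:sym}(b), we may assume that $x_1<x_2$. Since also $x_1<1-x_2$, we can choose $t$ near $x_1$ with $g(t)>0$ and $z:=t+g(t)<\min\{x_2,1-x_2\}$. The following event has positive probability: $k$ points of each letter lie in $(t,z)$, the leftmost of them is a $1$-point, and the remaining points lie in $(1-x_2,1-z)$ and spell $(01)^{l-k}$.

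On this event, the $0$-points in $(t,z)$ have times at most $t$, and the $1$-points there have times in $(t,1-x_2]$. The time of each remaining point equals its position. Hence $\gamma=0^k1^k(01)^{l-k}$, so $\ud_\gamma=0$ and $\od_\gamma=k$. But $\epsilon_1s_1=-1$, so this event is not counted on the right of \eqref{eq:count}. Therefore \eqref{eq:range} is strict.
\end{proof}

In the next two lemmas, $1\le k\le n-1$, the function $g\in\G$ has a negative minimum, and $O$ is the interior of the set where this minimum is attained.

\begin{lemma}\label{lem:q2}
Let $\varphi(\gamma)=\1[\od_\gamma-\ud_\gamma>k]$. Then $D_t\varphi(g)<0$ for all but countably many $t\in O$.
\end{lemma}

\begin{proof}
Let $S=N_0(\alpha)-N_1(\alpha)$. The path of $\alpha\,01\,\beta$ takes the values of the path of $\alpha\beta$ together with $S+1$. For $\alpha\,10\,\beta$, the additional value is $S-1$. Hence $\varphi(\alpha\,01\,\beta)-\varphi(\alpha\,10\,\beta)$ equals
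\[
\1[\od_{\alpha\beta}-\ud_{\alpha\beta}=k]\,\bigl(\1[S=\od_{\alpha\beta}]-\1[S=\ud_{\alpha\beta}]\bigr).
\]
The values of the path of $\beta\alpha$ are those of $\alpha\beta$ minus $S$. By Remark~\ref{rem:sym}(c), for any $g\in\G$ and any $t$,
\begin{equation}\label{eq:D2}
D_t\varphi(g)=P(\ud_\gamma=-k,\ \od_\gamma=0)-P(\ud_\gamma=0,\ \od_\gamma=k),
\end{equation}
where $\gamma$ is the $g^t$-word of a uniform configuration of order $n-1$.

For $t\in O$, we have $g^t\ge0$ and $g^t\ne0$. The numbers $x_1$ and $x_2$ for $g^t$ are the distances from $t$ to the ends of its component of $O$. Thus Proposition~\ref{prop:range} gives $D_t\varphi(g)<0$ unless $t$ is the midpoint of a component.
\end{proof}

\begin{lemma}\label{lem:q1}
Let $\varphi(\gamma)=\1[\max\{\od_\gamma,-\ud_\gamma\}>k]$. Then $D_t\varphi(g)<0$ for all $t\in O$.
\end{lemma}

\begin{proof}
Call a path \emph{confined} if it stays in $[-k,k]$. As in the previous proof, $D_t\varphi(g)$ is the probability that the path of $\alpha\beta$ is confined and $S=k$, minus the same probability with $S=-k$.

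Put $f_0=1+g'$ and $f_1=1-g'$. Give a word $\beta$ with letters $b_1,\ldots,b_N$ the weight
\[
\int_{t<t_1<\cdots<t_N<1}f_{b_1}(t_1)\cdots f_{b_N}(t_N)\,dt_1\cdots dt_N,
\]
and give $\alpha$ the analogous weight over $(0,t)$. The probability of $(\alpha,\beta)$ is $((n-1)!)^2$ times the product of the weights. Let $R_N^\pm$ be the total weight of the words $\beta$ of length $N$ whose path, started at $\pm k$, is confined and ends at $0$. Let $\widetilde R_N^\pm$ be that of the words $\alpha$ of length $N$ whose path is confined and ends at $\pm k$. Then
\begin{equation}\label{eq:D1}
D_t\varphi(g)=((n-1)!)^2\sum_{N=0}^{2n-2}\bigl(\widetilde R^+_{2n-2-N}R^+_N-\widetilde R^-_{2n-2-N}R^-_N\bigr).
\end{equation}
We show that $R_N^+\le R_N^-$. Replacing $g$ and $t$ by $g(1-\cdot)$ and $1-t$ then gives $\widetilde R_N^+\le\widetilde R_N^-$ as well.

Measure the $0$-points from $u_g(t)$ and the $1$-points from $w_g(t)$. The part of the curve after $t$ then runs from $(0,0)$ to $(u^*,w^*)=(1-t-g(t),\,1-t+g(t))$. It lies in $\{w\le u\}$, because $g$ is minimal at $t$. In these coordinates, $R_N^\pm$ is the integral over $0<z_1<\cdots<z_N<u^*$ of the number of ways to give letters to the $z_i$ so that the resulting word is counted in $R_N^\pm$. Points beyond $w^*$ must receive the letter $0$.

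Fix the $z_i$, let $M$ of them be less than $w^*$, and put $z_0=0$. Encode a base and a choice of letters by the walk $\sigma_i=h(z_i,z_i)$, $0\le i\le M$. The path ends at $0$ exactly when $\sigma_M=M-N$. We may assume that some choice is counted in $R_N^+$, so that $M\ge1$ and $N\equiv k\pmod2$. Put $c_M=M-N\le0$. For $i<M$, put $c_i=k$ if $i$ is even and $c_i=k-1$ if $i$ is odd.

Let $\sigma$ be counted in $R_N^+$. Then $\sigma_0=k$, and $\sigma\in\W(c)$ by \eqref{eq:diag}. The map $L^k$ does not change $\sigma_M$: otherwise Lemma~\ref{lem:lower}(b) would give $0\le-c_M\le(L^k\sigma)_M<\sigma_M\le0$. So each of the $k$ applications of $L$ lowers the base by $2$ and changes the letter of some $z_{j+1}$, $j<M$, from $1$ to $0$. This decreases $h(u,w)$ by $\1[u<z_{j+1}]+\1[w<z_{j+1}]$.

Hence the heights on the curve remain at most $k$. If one of them, $h(u,w)$, is changed, then $h(w,w)$ is a changed entry of $\sigma$. By \eqref{eq:diag} and Lemma~\ref{lem:lower}(b), the new value of $h(u,w)$ is at least $-k$. Therefore $L^k\sigma$ is counted in $R_N^-$, and the injectivity of $L$ gives $R_N^+\le R_N^-$.

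Every term of \eqref{eq:D1} is thus nonpositive. For $N=k$, we have $R_k^+=(w^*)^k/k!<(u^*)^k/k!=R_k^-$. Also $\widetilde R^-_{2n-2-k}>0$, because $g$ is constant near $t$ and so the word $(01)^{n-1-k}1^k$ has positive weight. This term is therefore negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By Remark~\ref{rem:path}, the power is $E_g\varphi$ with $\varphi$ as in Lemma~\ref{lem:q2} or~\ref{lem:q1}. If $g(t)<\theta<0$, then $g_\theta$ attains its negative minimum on a neighborhood of $t$. These two lemmas and Lemma~\ref{lem:pivot} give $E_{g_a}\varphi<E_g\varphi$ whenever $\min g<a\le0$. Thus any nontrivial clipping from below strictly reduces the power. Since $E_{-g}\varphi=E_g\varphi$ by Remark~\ref{rem:sym}(a), so does any nontrivial clipping from above. Every clipping is a composition of the two kinds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
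Part (a) is the case $a=b=0$ of Theorem~\ref{thm:pos}. For (b), \eqref{eq:order} gives $|E_g\varphi-E_{\tilde g}\varphi|\le2n^2\int|g-\tilde g|$. The set $\{g\in\G:2(\max g-\min g)=d\}$ is nonempty and compact in the uniform norm, so the minimum exists. If $d'<d$, then a minimizer for $d$ has a clipping with distance $d'$, and this clipping has strictly smaller power.
\end{proof}

\section{Proof for Theorem~\ref{thm:neg}}\label{sec:neg}

Here $\varphi=\1[\widehat\rho_q<1-k/n]$, with $n$ and $k$ as in the theorem. This function is invariant under exchanging the letters.

\begin{definition}
For $0\le s\le t\le1$, let $\alpha$, $\beta$ and $\eta$ be the words read from left to right in $(0,s)$, $(s,t)$ and $(t,1)$ in a uniform configuration of order $n-2$. With $\sgn(01)=1$ and $\sgn(10)=-1$, define
\[
K_\varphi(s,t)=\sum_{x,y\in\{01,10\}}\sgn(x)\sgn(y)\,E\bigl[\varphi(\alpha\,x\,\beta\,y\,\eta)\bigr].
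\]
This is linear in $\varphi$ and is a polynomial in $(s,t)$.
\end{definition}

\begin{lemma}\label{lem:K}
If $K_\varphi(s,t)>0$ for some $(s,t)$, then there is $g\in\G$ with $E_{\max\{g,0\}}\varphi>E_g\varphi$.
\end{lemma}

\begin{proof}
By continuity, we may take $0<s<t<1$. Put $\Lambda_{t,r}(x)=\max\{r-|x-t|,0\}$. If a function in $\G$ vanishes on $I=[t-r,t+r]$, then adding $\Lambda_{t,r}$ to it sorts the letters of the points in $I$ with the zeros first. Subtracting $\Lambda_{t,r}$ sorts them with the ones first.

In a uniform configuration of order $l$, the interval $I$ contains three or more points with probability $O(r^3)$. It contains exactly one point of each letter with probability $4l^2r^2+O(r^3)$. Given the latter event, the two orders of these points are equally likely, and the other points are within total variation distance $O(r)$ of a uniform configuration of order $l-1$.

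Exchanging the letters shows that $D_s\varphi(0)=0$. Hence, with $l=n-1$,
\[
D_s\varphi(\Lambda_{t,r})=2(n-1)^2r^2K_\varphi(s,t)+O(r^3).
\]
Fix $r<\min\{t-s,1-t\}$ so small that this is positive, and put $g=\Lambda_{t,r}-\Lambda_{s,r'}$. For small $r'$, we have $g\in\G$ and $\max\{g,0\}=\Lambda_{t,r}$. The same expansion at $s$, with $l=n$, gives
\[
E_{\max\{g,0\}}\varphi-E_g\varphi=2n^2r'^2D_s\varphi(\Lambda_{t,r})+O(r'^3)>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:odd}
If $q\ge3$ is odd, then $K_\varphi(0,1)>0$.
\end{lemma}

\begin{proof}
We have $q+1=2n-2$ and $\varphi=\1[\widehat\rho_q=0]$. So $\varphi$ vanishes exactly on the words with at least $2n-1$ runs. These are $(01)^i(10)^{n-i}$ and $(10)^i(01)^{n-i}$ for $1\le i\le n$. The product of the signs of the first and last pairs of letters is $1$ for two of these words and $-1$ for the other $2n-2$. Since a constant function contributes nothing to $K$,
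\[
K_\varphi(0,1)=(2n-4)\binom{2n-4}{n-2}^{-1}>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:even}
Let $q=2j$, $0\le\lambda<1$, and $t=(1-\lambda)/2$. Then, with $\mathrm i=\sqrt{-1}$,
\begin{equation}\label{eq:even}
\frac{4^j}2\binom{4j}{2j}K_\varphi(0,t)\ge(-1)^j\Real(1-\mathrm i\lambda)^{4j}-\binom{4j}{2j}\binom{2j}j\lambda^{2j}.
\end{equation}
\end{lemma}

\begin{proof}
We have $n=2j+2$ and $\varphi=\1[n\widehat\rho_q\le1]$. Count the \emph{cyclic runs} of a word after joining its two ends. A word has at most $2j+1$ runs exactly when it has at most $2j$ cyclic runs. Deleting a letter removes two cyclic runs if that letter forms a cyclic run by itself, and none otherwise. By Remark~\ref{rem:path}, $\varphi=\varphi_1-\varphi_2$, where $\varphi_1$ indicates at most $2j+2$ cyclic runs and $\varphi_2$ indicates the rotations of $(0011)^{j+1}$. As $s=0$, the word $\alpha$ is empty, and the configuration has order $2j$.

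(I) \emph{The term $\varphi_2$.} The only rotation beginning with $x=01$ is $(0110)^{j+1}$. It has the form $x\beta y\eta$ exactly when $\beta$ has even length $2i$, $0\le i\le2j$, and then $\sgn(y)=-(-1)^i$. The case $x=10$ contributes equally. Hence
\begin{align*}
\binom{4j}{2j}K_{\varphi_2}(0,t)&=-2\sum_{i=0}^{2j}(-1)^i\binom{4j}{2i}t^{2i}(1-t)^{4j-2i}\\
&=-2\Real(1-t+\mathrm it)^{4j}=-2\Bigl(-\frac14\Bigr)^j\Real(1-\mathrm i\lambda)^{4j},
\end{align*}
where we used $1-t+\mathrm it=(1+\mathrm i)(1-\mathrm i\lambda)/2$.

(II) \emph{The term $\varphi_1$.} Put $\zeta=\beta y\eta$. Prefixing $01$ to $\zeta$ adds no cyclic run if $\zeta$ begins with $1$ and ends with $0$, and adds two otherwise. The symmetric statement holds for $10$. So $\varphi_1(01\,\zeta)-\varphi_1(10\,\zeta)$ vanishes unless $\zeta$ has exactly $2j+2$ runs, and it then equals $1$ or $-1$ according as $\zeta$ begins with $1$ or $0$. By symmetry,
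\[
K_{\varphi_1}(0,t)=2\sum_y\sgn(y)\,P(\beta y\eta\text{ begins with $1$ and has $2j+2$ runs}).
\]
In such a word, the letters of $y$ belong to the $\nu$th and $(\nu+1)$th runs for some $\nu$, and $\sgn(y)=(-1)^\nu$. Mark the last point of each run before these two, and the first point of each run after them. This marks $j$ points of each letter, at positions $v_1<\cdots<v_{2j}$, of which $\nu-1$ are less than $t$. Together with $t$, they cut $(0,1)$ into $2j+2$ intervals.

The only condition on the unmarked points is that the $1$-points lie in the odd-numbered intervals and the $0$-points in the even-numbered ones. If $p$ denotes the total length of the odd-numbered intervals, then
\[
K_{\varphi_1}(0,t)=2\Bigl(\frac{(2j)!}{j!}\Bigr)^2\int_{0<v_1<\cdots<v_{2j}<1}(-1)^\nu\bigl(p(1-p)\bigr)^j\,dv .
\]
Suppose that some $v_i$ lies outside $[t,1-t]$. Replace the position $v$ nearest to $\{0,1\}$ by $1-v$, and reorder. This is a measure-preserving involution. It changes $\nu$ by one and replaces $p$ by $1-p$, so this part of the integral vanishes. The remaining region has volume $\lambda^{2j}/(2j)!$, and $p(1-p)\le1/4$. Thus
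\[
K_{\varphi_1}(0,t)\ge-2\cdot4^{-j}\binom{2j}j\lambda^{2j}.
\]
Since $K_\varphi=K_{\varphi_1}-K_{\varphi_2}$, we obtain \eqref{eq:even}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemmas~\ref{lem:K} and~\ref{lem:odd}, it remains to make the right side of \eqref{eq:even} positive for each $j\ge2$. If $j$ is even, take $\lambda=0$.

If $j=3$, take $\lambda=1/6$. Since $(6-\mathrm i)^6=27755-42372\,\mathrm i$, the right side equals
\[
\frac{42372^2-27755^2}{6^{12}}-\frac{18480}{6^6}>0.47-0.40>0 .
\]

If $j\ge5$ is odd, take $\lambda=\tan(\pi/(4j))$. The first term is then $(1+\lambda^2)^{2j}>1$. The subtracted term is less than $1$: for $j=5$, we have $\lambda<1/6$ and $\binom{20}{10}\binom{10}5=46558512<6^{10}$; for $j\ge7$, we have $\lambda<1/8$ and $\binom{4j}{2j}\binom{2j}j\le8^{2j}$.
\end{proof}

\end{document}
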